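\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qedbox}{\begin{flushright}$\square$\end{flushright}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the\\[2mm] Ekeland--Pirvu Verification Theorem}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Ekeland and Pirvu studied the finite horizon Merton problem with a positive $C^1$ discount function. They showed that, under integrability and martingale conditions on the policies, a smooth, increasing and concave solution of an integral equation yields an equilibrium feedback policy. We derive this theorem from one comparison inequality, It\^o's formula and Gronwall's lemma. The inequality holds because a richer agent who follows the feedback stays richer and consumes more. No partial differential equation is solved, no auxiliary function is differentiated, and consumption and final wealth are treated together. Two hypotheses of the original theorem turn out to be unnecessary.

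\vspace{4mm}
\noindent{\bf Key words:} Merton problem, time inconsistency, verification theorem, coupling

\vspace{2mm}
\noindent{\bf JEL classification:} G11\\
{\bf Mathematics Subject Classification (2020):} 91G10, 93E20, 60H30

\section{Introduction}

An investor whose discount rate is not constant will want to revise the plans she made earlier. If she cannot commit, she looks for an equilibrium: a feedback rule such that abandoning it during a short time, and obeying it afterwards, brings no gain to first order. The central result of Ekeland and Pirvu \cite[Theorem 3.2]{EP} obtains such a rule from a solution $v$ of an integral equation. The subject of this paper is a simpler proof of that result.

\medskip
{\bf Existing Research}
This notion of equilibrium is due to Ekeland and Lazrak \cite{EL}, and it was brought to Merton's problem \cite{Mer} in \cite{EP0}. The proof in \cite{EP} has two branches, which are then to be combined. The branch without consumption derives a PDE for $v$ and solves it by a Legendre transform. The branch with consumption assumes classical solutions for a family of Kolmogorov equations, one for each date, and integrates them into a non-local Hamilton--Jacobi--Bellman (HJB) equation. It then splits the effect of a deviation into three terms and takes the limit of each. The last limit involves the perturbed wealth over the whole remaining horizon. Ekeland, Mbodji and Pirvu \cite{EMP} follow the second branch in a model with life insurance.

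The most direct earlier argument known to us is that of Bj\"ork, Khapko and Murgoci \cite{BKM} and He and Jiang \cite{HJ}; see also \cite[Theorem 1]{HZ}. It freezes the date from which the future is discounted and applies It\^o's formula to the resulting auxiliary functions. These have to be smooth, and their derivatives have to satisfy growth or integrability conditions which are not among the hypotheses of \cite{EP}. Hern\'andez and Possama\"{\i} \cite{HP} work instead with a system of backward SDEs.

The idea closest to ours appears in Mbodji \cite[equation (2.8)]{Mb}. He differentiates the non-local HJB equation in wealth, and observes that the non-local term becomes $v_x$ times a weighted average of discount rates. He uses this to construct solutions, and quotes the verification theorem from \cite{BKM}. Our inequality \eqref{g} is a form of his observation that needs no differentiation.

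\medskip
{\bf Our Contributions}
We never need the derivatives of the auxiliary functions, only the fact that they increase with wealth. Extra wealth at time $t+\epsilon$ raises the utility collected at \emph{every} later date. The agents at times $t$ and $t+\epsilon$ weight each of these dates in the same way, up to a factor $1+O(\epsilon)$. Since nothing cancels, they also value the extra wealth in the same way, up to that factor. Thus dynamic programming holds for the \emph{difference} of two policies with a relative error $O(\epsilon)$. This is Lemma \ref{key}, and the theorem follows by applying it twice.

The proof covers the theorem of \cite{EP} in full, with the definitions read as they are used in the proofs there (Remark \ref{compare}). It does without the solvability of the Kolmogorov equations, and without the assumption that the averaged drift of $v$ converges along each policy. It does rely on the state being one-dimensional, so it does not replace the general theorems of \cite{BKM,HJ,HP}.

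Splitting the criterion at $t+\epsilon$ and maximizing the Hamiltonian are steps taken from \cite{EP}. The coupling that gives monotonicity is classical; see Hobson \cite{Hob} for its use in finance.

\medskip
{\bf Organization of the paper}
Section 2 sets up the model. Section 3 states the theorem and the lemma. Section 4, which the main proof does not use, applies the theorem to power utility by the method of Mbodji and Pirvu \cite{MP}. All proofs are in the Appendix.

\section{The problem formulation}

\subsection{The model description}
The horizon $T$ is finite. A bank account pays interest at the rate $r>0$, and a stock has dynamics $dS=S[(r+\mu)\,ds+\sigma\,dW]$ with constants $\mu,\sigma>0$. The filtration $\{\mathcal F_s\}$ is the completed one of the Brownian motion $W$.

\subsection{Policies and wealth processes}
Let $t\in[0,T)$ and $x>0$. A \emph{policy} started at $(t,x)$ is a progressively measurable pair $(\zeta,c)$ with $c\ge0$ and $\int_t^T(c+\zeta^2)\,ds<\infty$ almost surely. Its wealth is the positive process given by
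\begin{equation}\label{wealth}
dX=X\big[(r+\mu\zeta-c)\,ds+\sigma\zeta\,dW\big],\qquad X(t)=x.
\end{equation}
The amount held in the stock is $\zeta X$, and consumption is $C\triangleq cX$.

\subsection{Utility Function}
The utilities $U$ of consumption and $\hat U$ of final wealth are strictly increasing, strictly concave $C^1$ functions on $(0,\infty)$, whose derivatives decrease from $\infty$ to $0$. We write $I\triangleq(U')^{-1}$ and $U(0)\triangleq U(0+)$.

The two polar cases of \cite{EP} are also allowed. If $U\equiv0$, we put $I\equiv0$. If $\hat U\equiv0$, policies and wealth need only be defined on $[t,T)$, with $c+\zeta^2$ locally integrable.

\subsection{Discount Function}
The discount function $h$ is positive and $C^1$ on $[0,T]$, and $h(0)=1$. With $L\triangleq\max|h'|/\min h$, the mean value theorem gives
\begin{equation}\label{h}
|h(a)-h(b)|\le L\,|a-b|\,h(b),\qquad a,b\in[0,T].
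\end{equation}

\subsection{The objective}
A policy is \emph{admissible} if $\int_t^T|U(C(s))|\,ds$ and $\hat U(X(T))$ are integrable. The agent at time $t$ assigns it the value
\[
J(t,x,\zeta,c)\triangleq\E\left[\int_t^T h(s-t)U(C(s))\,ds+h(T-t)\hat U(X(T))\right].
\]

\section{The Main Result}

\subsection{The equilibrium policies and the value function}
Let $v\in C^{1,2}([0,T)\times(0,\infty))$ satisfy $v_x>0>v_{xx}$. Define the feedback $F=(F_1,F_2)$ by
\begin{equation}\label{F}
F_1\triangleq-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad F_2\triangleq I(v_x).
\end{equation}
A policy \emph{follows $F$} on a time interval if $\zeta X=F_1(s,X)$ and $C=F_2(s,X)$ there. On that interval its wealth solves
\begin{equation}\label{sde}
dX=[rX+\mu F_1(s,X)-F_2(s,X)]\,ds+\sigma F_1(s,X)\,dW.
\end{equation}
As in \cite{EP}, policies are subject to the restriction that
\begin{equation}\label{mart}
N(s)\triangleq\int_t^s v_x(u,X(u))\,\sigma\zeta(u)X(u)\,dW(u),\quad t\le s<T,\quad\text{is a martingale.}
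\end{equation}

\begin{assumption}\label{As}
For each $(t,x)$, equation \eqref{sde} has a positive strong solution $\bar X^{t,x}$ with $\bar X^{t,x}(t)=x$. The corresponding policy is admissible and satisfies \eqref{mart}.
\end{assumption}

We denote the value of this policy by $J(t,x,F)$.

\begin{definition}\label{def}
Given a policy $(\zeta,c)$ started at $(t,x)$, let $(\zeta_\epsilon,c_\epsilon)$ agree with it on $[t,t+\epsilon]$ and follow $F$ afterwards. Call $(\zeta,c)$ a deviation if it satisfies \eqref{mart} on some interval $[t,t+\epsilon]$, and $(\zeta_\epsilon,c_\epsilon)$ is an admissible policy for all small $\epsilon>0$. The feedback $F$ is an equilibrium policy if, for every $(t,x)$ and every deviation,
\begin{equation}\label{eq}
\liminf_{\epsilon\downarrow0}\frac{J(t,x,F)-J(t,x,\zeta_\epsilon,c_\epsilon)}{\epsilon}\ge0.
\end{equation}
\end{definition}

\begin{theorem}\label{main}
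Let $v$ be of class $C^{1,2}$ with $v_x>0>v_{xx}$, and let Assumption \ref{As} hold. Suppose that, for all $(t,x)\in[0,T)\times(0,\infty)$,
\begin{equation}\label{ie}
v(t,x)=\E\left[\int_t^T h(s-t)U\big(F_2(s,\bar X^{t,x}(s))\big)\,ds+h(T-t)\hat U(\bar X^{t,x}(T))\right].
\end{equation}
Then the feedback \eqref{F} is an equilibrium policy.
\end{theorem}

The proof is given in Appendix A.

\begin{remark}\label{compare}\rm
Theorem \ref{main} contains \cite[Theorem 3.2]{EP}. For concave $v$, the strict signs of $v_x$ and $v_{xx}$ are what make \eqref{F} meaningful. (When $U\equiv0$, the sign of $v_x$ comes with the Legendre transform defining $v$ in \cite{EP}.) Assumption \ref{As} follows from either Assumption 3.5 or Assumption 3.11 of \cite{EP}. Indeed, both provide the strong solution and the martingale property. The utility of consumption is zero in the first and has an integrable supremum in the second. The final utility is then integrable because $v$ is finite. We use neither Assumption 3.9 of \cite{EP} nor the limit condition stated just before its Assumption 3.11. Deviations of infinite value are dealt with in Remark \ref{inf}.

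Two formulas of \cite{EP} are read here as they are used in its proofs. First, after $t+\epsilon$ the feedback is applied to the \emph{current} wealth, as in Section 2.5 and Appendix F of \cite{EP} and in \cite[Definition 3.1]{MP}. Second, the martingale restriction on deviations is printed in \cite{EP} without the factor $X(u)$. The integral that It\^o's formula produces there is \eqref{mart}.
\end{remark}

\begin{remark}\label{markov}\rm
Like \cite{EP}, we use that \eqref{sde} defines a Markov process. Precisely, its solution is unique in law, and the law depends measurably on the starting point. A wealth process which solves \eqref{sde} after a stopping time $\tau<T$ has, given $\mathcal F_\tau$, the law of the solution started at $(\tau,X(\tau))$. This is not an extra hypothesis. It holds for any equation with continuous coefficients, a nonvanishing diffusion coefficient and a non-exploding solution from each point \cite[Chapters 6, 7 and 10]{SV}, and the equation for $\log X$ is of this kind.
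\end{remark}

\subsection{The comparison of two policies}
Consider two admissible policies started at the same time $t$, possibly with different initial wealth. Denote their wealth, consumption and value by $X_i$, $C_i$ and $J_i$, $i=1,2$, and put
\[
D(s)\triangleq U(C_1(s))-U(C_2(s)),\qquad Z(s)\triangleq v(s,X_1(s))-v(s,X_2(s)).
\]

\begin{lemma}\label{key}
Assume the hypotheses of Theorem \ref{main}, and let $\epsilon>0$ satisfy $t+\epsilon<T$ and $L\epsilon<1$. Suppose that both policies follow $F$ after a stopping time $\tau$ with values in $[t,t+\epsilon]$. Then $Z(\tau)$ is integrable, and
\begin{equation}\label{dp}
\left|J_1-J_2-\E\left[\int_t^\tau D\,ds+Z(\tau)\right]\right|
\le L\epsilon\,\E\left[\int_t^\tau|D|\,ds+|Z(\tau)|\right].
\end{equation}
\end{lemma}

The proof is given in Appendix B.

\section{CRRA Preferences}

Let $U(x)=\hat U(x)=x^p/p$ with $p<1$, $p\ne0$. Take $v(t,x)=\lambda(t)x^p/p$ with $\lambda$ positive and $C^1$, and put $\gamma\triangleq\lambda^{1/(p-1)}$. Then
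\begin{equation}\label{crra}
F_1(t,x)=\frac{\mu x}{(1-p)\sigma^2},\qquad F_2(t,x)=\gamma(t)x.
\end{equation}
Let $m$ be Lebesgue measure plus a unit mass at $T$, and set
\[
q(u)\triangleq h(u)e^{Ku},\qquad K\triangleq p\left(r+\frac{\mu^2}{2(1-p)\sigma^2}\right).
\]
The wealth is lognormal, with $\E[\bar X^{t,x}(s)^p]=x^p\exp\big(K(s-t)-p\int_t^s\gamma\big)$. Hence \eqref{ie} becomes
\begin{equation}\label{lam}
\lambda(t)=\int_{[t,T]}q(s-t)\,\gamma(s)^p\,e^{-p\int_t^s\gamma(u)\,du}\,m(ds),\qquad\lambda(T)=1.
\end{equation}

\begin{theorem}\label{exist}
Equation \eqref{lam} has exactly one positive continuous solution on $[0,T]$, and this solution is $C^1$.
\end{theorem}

This is \cite[Theorem 4.1]{EP}. For completeness, Appendix C proves it by the fixed point method of Mbodji and Pirvu \cite{MP}, who point out that their method applies to this model.

\begin{remark}\rm
If $(\zeta,c)$ is bounded, then every real power of the wealth has bounded expectation on $[t,T]$, so \eqref{mart} holds. The policy \eqref{crra} is bounded and $\gamma$ is bounded away from zero, which gives Assumption \ref{As}. With $\lambda$ from Theorem \ref{exist}, the feedback \eqref{crra} is therefore an equilibrium policy.
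\end{remark}

\section{Appendix}

\noindent{\bf A\quad Proof of Theorem \ref{main}}

\medskip
With the derivatives of $v$ evaluated at $(s,y)$, put
\[
g(s,y)\triangleq\max_{\pi\in\R,\ C\ge0}\Big\{v_t+(ry+\mu\pi-C)v_x+\tfrac12\sigma^2\pi^2v_{xx}+U(C)\Big\}.
\]
The maximum is attained at $(\pi,C)=F(s,y)$, so $g$ is continuous. By It\^o's formula, the process $v(s,X(s))+\int_t^sU(C)\,du$ has local martingale part $N$. Its drift is at most $g(s,X(s))$, with equality while the policy follows $F$.

\medskip
\emph{1. Two equilibrium paths.} Let both policies follow $F$ throughout, from $(t,x_1)$ and $(t,x_2)$. Then $J_1-J_2=Z(t)$ by \eqref{ie}. Let $\tau$ be the minimum of $t+\epsilon$ and the first time at which some $X_i$ leaves $(x_i/2,2x_i)$. All integrands are bounded up to $\tau$, uniformly for small $\epsilon$. So the left side of \eqref{dp} equals
\[
\left|\E\int_t^\tau\big[g(s,X_1(s))-g(s,X_2(s))\big]\,ds\right|.
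\]
Divide \eqref{dp} by $\epsilon$ and let $\epsilon\downarrow0$. Since $(\tau-t)/\epsilon\to1$ almost surely, bounded convergence gives
\begin{equation}\label{g}
|g(t,x_1)-g(t,x_2)|\le L\,|v(t,x_1)-v(t,x_2)|\qquad(t<T,\ x_1,x_2>0).
\end{equation}

\medskip
\emph{2. An equilibrium path and a deviation.} Now let $X_1=\bar X^{t,x}$, and let $X_2$ be the wealth of a deviation $(\zeta,c)$ started at $(t,x)$. Fix $b>t$ close to $t$. On $[t,b]$ we have $Z=M+A$, where $M=N_1-N_2$ is a martingale, $A$ is absolutely continuous, and $M(t)=A(t)=0$. By \eqref{g},
\begin{equation}\label{drift}
A'+D\ \ge\ g(s,X_1)-g(s,X_2)\ \ge\ -L|Z|.
\end{equation}
Apply Lemma \ref{key} to $F$ and $(\zeta_\epsilon,c_\epsilon)$ with $\tau=t+\epsilon\le b$. Up to time $\tau$ the second policy agrees with $(\zeta,c)$. So \eqref{dp}, \eqref{drift} and $\E M(\tau)=0$ give
\[
\frac{J(t,x,F)-J(t,x,\zeta_\epsilon,c_\epsilon)}{\epsilon}
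\ \ge\ -2L\sup_{t\le s\le t+\epsilon}\E|Z(s)|-L\,\E\int_t^{t+\epsilon}|D|\,ds.
\]
The last term tends to $0$ by admissibility. It remains to show that $\E|Z(s)|\to0$ as $s\downarrow t$.

\medskip
\emph{3. Uniform integrability.} Put $\xi\triangleq L|M|+|D|$. By \eqref{drift}, $A'\ge-L|A|-\xi$. Hence $(A^-)'\le LA^-+\xi$ and $(A^+)'\ge-LA^+-\xi$ almost everywhere. Gronwall's lemma, run forward from $t$ and backward from $b$, gives for $s\in[t,b]$
\begin{equation}\label{gr}
A^-(s)\le e^{LT}\int_t^b\xi\,du,\qquad A^+(s)\le e^{LT}\left(|A(b)|+\int_t^b\xi\,du\right).
\end{equation}
The variable $\int_t^b\xi\,du$ is integrable, and so is $A(b)=Z(b)-M(b)$ by Lemma \ref{key}. Thus $Z=M+A$ is uniformly integrable on $[t,b]$. It is continuous and vanishes at $t$, so $\E|Z(s)|\to0$.
\qedbox

\noindent{\bf B\quad Proof of Lemma \ref{key}}

\medskip
Let $u\in[t,t+\epsilon]$. For a continuous weight $k\ge0$ on $[u,T]$, the function
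\begin{equation}\label{P}
y\longmapsto\E\left[\int_u^Tk(s)U\big(F_2(s,\bar X^{u,y}(s))\big)\,ds+k(T)\hat U(\bar X^{u,y}(T))\right]
\end{equation}
is nondecreasing. To see this, take $y<y'$, and consider the process which equals $\bar X^{u,y'}$ until it first meets $\bar X^{u,y}$, and equals $\bar X^{u,y}$ afterwards. It solves \eqref{sde} from $(u,y')$, so it has the law of $\bar X^{u,y'}$, and it is never below $\bar X^{u,y}$. Moreover $U$, $\hat U$ and $F_2(s,\cdot)=I(v_x(s,\cdot))$ are nondecreasing, the last because $I$ and $v_x(s,\cdot)$ are both nonincreasing.

By \eqref{ie}, the weight $h(s-u)$ in \eqref{P} gives $v(u,y)$. Let $w(u,y)$ be the function given by the weight $h(s-t)$. By \eqref{h}, the two weights
\[
L\epsilon\,h(s-u)\pm\big[h(s-t)-h(s-u)\big]
\]
are nonnegative, so both functions $L\epsilon v\pm(w-v)$ are nondecreasing in $y$. Therefore $Y\triangleq w(\tau,X_1(\tau))-w(\tau,X_2(\tau))$ satisfies
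\begin{equation}\label{Y}
|Y-Z(\tau)|\le L\epsilon\,|Z(\tau)|.
\end{equation}
By the Markov property and admissibility, $Y$ is integrable and
\begin{equation}\label{split}
J_1-J_2=\E\left[\int_t^\tau h(s-t)D(s)\,ds+Y\right].
\end{equation}
Since $(1-L\epsilon)|Z(\tau)|\le|Y|$, the variable $Z(\tau)$ is integrable too. Finally, $|h(s-t)-1|\le L\epsilon$ on $[t,\tau]$ by \eqref{h}, so \eqref{Y} and \eqref{split} give \eqref{dp}.
\qedbox

\begin{remark}\label{inf}\rm
In \cite{EP} the final utility of a perturbed policy is not explicitly required to be integrable. Suppose only that its expectation exists in $[-\infty,\infty]$, so that \eqref{eq} makes sense. Then \eqref{Y}, \eqref{split} and the first bound in \eqref{gr} remain valid. For small $\epsilon$ they show that $Y^-\le2Z^-(t+\epsilon)$ is integrable, and hence that $J(t,x,\zeta_\epsilon,c_\epsilon)<\infty$. Those $\epsilon$ for which this value is $-\infty$ cannot violate \eqref{eq}. Appendix A applies to the others, with $b-t$ chosen among them.
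\end{remark}

\medskip
\noindent{\bf C\quad Proof of Theorem \ref{exist}}

\medskip
Let $\lambda$ be positive and continuous with $\lambda(T)=1$. The integrand in \eqref{lam} defines a positive measure on $[t,T]$. Let $\Lambda(t)$ be its mass, and let $R_\lambda(t)$ be the average of $-(q'/q)(s-t)$ with respect to it. Up to the constant $K$, this average is the utility weighted discount rate of \cite{MP}. It is continuous, and $|R_\lambda|\le B\triangleq\max_{[0,T]}|q'/q|$. Differentiation gives
\[
\Lambda'=-\gamma^p+(p\gamma+R_\lambda)\Lambda,\qquad\Lambda(T)=1.
\]
So $\lambda=\Lambda$ if and only if $\lambda$ is $C^1$ and solves this linear equation. Since $\gamma\lambda=\gamma^p$, this means that $\theta\triangleq\lambda^{1/(1-p)}$ solves
\begin{equation}\label{theta}
\theta'=\frac{\rho}{1-p}\,\theta-1,\qquad\theta(T)=1,
\end{equation}
with $\rho=R_\lambda$.

Let $\mathcal B$ be the closed ball of radius $B$ in $C[0,T]$. For $\rho\in\mathcal B$ the solution of \eqref{theta} is
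\[
\theta_\rho(t)=\int_{[t,T]}\exp\left(-\frac1{1-p}\int_t^s\rho(u)\,du\right)m(ds),
\]
and it lies between $e^{-BT/(1-p)}$ and $(1+T)e^{BT/(1-p)}$. Define $\Phi:\mathcal B\to\mathcal B$ by $\Phi\rho\triangleq R_\lambda$ with $\lambda=\theta_\rho^{1-p}$. By the previous paragraph, the solutions of \eqref{lam} are exactly the functions $\theta_\rho^{1-p}$ with $\Phi\rho=\rho$.

The functions $\theta_\rho$ take values in a fixed compact subset of $(0,\infty)$, and the mass at $T$ keeps $\Lambda$ away from zero. Hence there are constants $K_1,K_2$ such that, for all $\rho_1,\rho_2\in\mathcal B$,
\[
|\Phi\rho_1(t)-\Phi\rho_2(t)|\le K_1\max_{[t,T]}|\theta_{\rho_1}-\theta_{\rho_2}|\le K_2\int_t^T|\rho_1-\rho_2|\,ds.
\]
By iteration, $\Phi^n$ has Lipschitz constant at most $(K_2T)^n/n!$. It is a contraction for large $n$, so $\Phi$ has exactly one fixed point.
\qedbox

\begin{thebibliography}{99}

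\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, \emph{Finance Stoch.} 21 (2017), 331--360. Longer version: arXiv:1612.03650.

\bibitem{EL} I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264 (2006).

\bibitem{EMP} I. Ekeland, O. Mbodji and T. A. Pirvu, Time-consistent portfolio management, \emph{SIAM J. Financial Math.} 3 (2012), 1--32.

\bibitem{EP0} I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, \emph{Math. Financ. Econ.} 2 (2008), 57--86.

\bibitem{EP} I. Ekeland and T. A. Pirvu, On a non-standard stochastic control problem, arXiv:0806.4026 (2008).

\bibitem{HJ} X. D. He and Z. L. Jiang, On the equilibrium strategies for time-inconsistent problems in continuous time, \emph{SIAM J. Control Optim.} 59 (2021), 3860--3886.

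\bibitem{HZ} X. D. He and X. Y. Zhou, Who are I: time inconsistency and intrapersonal conflict and reconciliation, arXiv:2105.01829 (2021).

\bibitem{HP} C. Hern\'andez and D. Possama\"{\i}, Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents, arXiv:2002.12572 (2020).

\bibitem{Hob} D. G. Hobson, Volatility misspecification, option pricing and superreplication via coupling, \emph{Ann. Appl. Probab.} 8 (1998), 193--205.

\bibitem{Mb} O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157 (2026).

\bibitem{MP} O. Mbodji and T. A. Pirvu, Portfolio time consistency and utility weighted discount rates, \emph{Math. Financ. Econ.} (2025); arXiv:2402.05113.

\bibitem{Mer} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971), 373--413.

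\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\end{thebibliography}

\end{document}
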